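\documentclass[final,5p,times,twocolumn,authoryear]{elsarticle}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ball}{\mathcal{B}}

\journal{ }

\begin{document}

\begin{frontmatter}

\title{Bounding the generalization error in terms of data distribution and neural network smoothness with one random ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The expected error of a classifier that fits its training set can be bounded in terms of the data distribution and the smoothness of the classifier. Jin, Lu, Tang and Karniadakis proved such a bound using the \textit{total cover} of the training set and the \textit{inverse of the modulus of continuity}. We give a simpler, self-contained proof of their main theorem, with the same constants. We read the total cover as the probability that a ball with random center and independent random radius contains a training point. The ball contains none if its center is misclassified and its radius is small, and multiplying the probabilities of these two events gives the bound. The same ball gives a short proof of their theorem that the total cover of a large sample is close to one, without VC dimension or $\epsilon$-nets. Finally, we exhibit a ReLU network for which the error bound is an equality.
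\end{abstract}

\end{frontmatter}

\section{Introduction} \label{intro}

Neural networks that are large enough to fit random labels often generalize well on real data~\citep{zhang2017}. This has led to error bounds that depend on the data and on the trained network instead of on the size of the model. \citet{jin2020} obtained a bound of this kind for classification. It involves the \textit{total cover} $\rho_{\T}$ of the training set $\T\subseteq[0,1]^d$, the \textit{separation gap} $\delta_0$ between the classes, and the \textit{inverse of the modulus of continuity} $\delta_f$ of the network $f$. The subject of this paper is the proof of that bound, which is their Theorem~3.4 (we use the numbering of the arXiv version).

Several lines of work relate the error to distances from the training points. The first uses robustness or input margins together with covering numbers~\citep{xu2012,sokolic2017,loukas2021}. The second studies the missing mass, i.e., the probability of falling far from the sample~\citep{berend2012}. In particular, \citet[Sections~3.3 and~3.4]{maurer2022} bounds the error of smooth interpolants by the missing mass, and the missing mass by a Wasserstein distance. The third uses the mean distance to the nearest training point: \citet[Section~2]{nadgir2026} apply Markov's inequality to such a distance to estimate the error of a Lipschitz classifier. For the theorem itself, the only earlier proof we know is the original one. It bounds the accuracy by the mass of a union of balls around the training points, and then uses a separate integral estimate to compare that mass with $\rho_{\T}$.

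Here we compare the error with $\rho_{\T}$ directly. Let $X$ be a test point and let $R$ be an independent uniform radius in $(0,\sqrt d)$. By its definition, $1-\rho_{\T}$ is the probability that the ball $B(X,R)$ misses $\T$. For the length $\delta$ that appears in the theorem,
\begin{equation*}
\{X\text{ is misclassified}\}\cap\{R\leq\delta\}\subseteq\{B(X,R)\text{ misses }\T\},
\end{equation*}
and the theorem follows by taking probabilities. The geometric reason for this inclusion is due to \citet{jin2020}. The use of an independent uniform threshold is familiar from the randomized Markov inequality of \citet[Theorem~1.2]{ramdas2023}. Our observation is that the definition of the total cover already contains such a threshold. We obtain:
\begin{itemize}
\item a proof of all three parts of the main theorem that needs no estimate for unions of balls;
\item an elementary proof of the accompanying sampling theorem, which was originally derived from VC theory;
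\item an example showing that the constant in the main theorem cannot be improved.
\end{itemize}

Section~\ref{prel} recalls the setting and introduces the random ball. Section~\ref{accu} states the main theorem, and Section~\ref{exam} gives the example. Section~\ref{disc} compares the proofs, and Section~\ref{conc} concludes. The proofs are in the appendices; only \ref{proof:bounds} is needed for the main theorem.

\section{Preliminaries} \label{prel}

The definitions below are those of \citet{jin2020}. Let $\mu$ be a Borel probability measure on $D=[0,1]^d$, and let the labels be $1,\dots,K$. We write $\|\cdot\|$ for the Euclidean norm and $B(x,r)=\{y\in D:\|y-x\|<r\}$. We use the conventions $\inf\varnothing=\infty$ and $1/\infty=0$.

\subsection{Ideal label function}

\begin{defi}[Ideal label function and separation gap]
An ideal label function assigns to each $x\in D$ a nonempty set $tag(x)\subseteq\{1,\dots,K\}$, in such a way that each
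$$D_k:=\{x\in D: k\in tag(x)\}$$
is open in $D$. Its separation gap is
\begin{equation} \label{eq:gap}
\delta_0:=\inf\{\|x-y\|: tag(x)\cap tag(y)=\varnothing\}.
\end{equation}
\end{defi}

Openness of the $D_k$ is the continuity condition of \citet{jin2020}. They define $\delta_0$ as the supremum of those $\delta$ for which points at distance less than $\delta$ always share a label. A number $\delta$ has this property exactly when it is at most the infimum in Eq.~(\ref{eq:gap}), so the definitions agree.

A training set is a nonempty finite set $\T=\{x_1,\dots,x_n\}\subseteq D$. It is a \textit{single label} training set if each $tag(x_i)$ is a singleton $\{k_i\}$. Its empirical separation gap is then
$$\delta_{\T}:=\inf\{\|x_i-x_j\|:k_i\neq k_j\}\geq\delta_0.$$

\subsection{Cover complexity of data set}

\begin{defi}[Coverability] \label{def:covers}
Put $h_{\T}^{\mu}(r):=\mu\left(\bigcup_i B(x_i,r)\right)$. The total cover of $\T$ is
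$$\rho_{\T}=\rho(\T,\mu):=\frac{1}{\sqrt d}\int_0^{\sqrt d}h_{\T}^{\mu}(r)\,dr.$$
With $\T_k:=\T\cap D_k$ and $\mu_k:=\mu(\,\cdot\mid D_k)$, the cover difference is
$$CD(\T):=\frac1K\sum_k\rho(\T_k,\mu_k)-\frac{1}{K(K-1)}\sum_{k\neq l}\rho(\T_k,\mu_l).$$
When this is defined and nonzero, the cover complexity is $CC(\T):=(1-\rho_{\T})/CD(\T)$.
\end{defi}

Let $X$ have law $\mu$, let $R$ be uniform on $(0,\sqrt d)$ and independent of $X$, and call $\Ball:=B(X,R)$ the \textit{random ball}. Since $X\in B(x_i,r)$ means $x_i\in B(X,r)$, the number $h_{\T}^{\mu}(r)$ is the probability that $\Ball$ meets $\T$ given $R=r$. Definition~\ref{def:covers} therefore says that
\begin{equation} \label{eq:ball}
\rho_{\T}=\PP(\Ball\cap\T\neq\varnothing).
\end{equation}

A first use of Eq.~(\ref{eq:ball}) is the following result, which is not needed for the main theorem.

\begin{thm}[Total cover of a sample] \label{thm:sample}
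The function
$$\varrho(\epsilon):=\PP(\mu(\Ball)\geq\epsilon)-\epsilon$$
is non-increasing and tends to $1$ as $\epsilon\to0$. If $0<\eta,\epsilon\leq\frac12$ and $\T$ consists of
$$n\geq\frac1\epsilon\ln\frac1\epsilon+\frac1\epsilon\ln\frac1\eta$$
independent draws from $\mu$, then $\rho_{\T}\geq\varrho(\epsilon)$ with probability at least $1-\eta$.
\end{thm}
\begin{proof}
See \ref{proof:sample}.
\end{proof}

This implies Theorem~2.8 of \citet{jin2020}, which asserts that some such function $\varrho$ exists for a sample size of order $\frac{d+1}{\epsilon}\ln\frac{d+1}{\epsilon}+\frac1\epsilon\ln\frac1\eta$.

\subsection{Setup for accuracy analysis}

A \textit{normalized continuous positive mapping} is a continuous $f:D\to\R^K$ with positive components that sum to $1$, such as a ReLU network with softmax output. Its maximum cross entropy loss on a single label training set is
$$L_f^{max}:=-\min_i\ln f_{k_i}(x_i).$$

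\begin{defi}[Accuracy]
The expected accuracy $p(f)$ is the measure of the set of $x$ for which some $k\in tag(x)$ satisfies $f_k(x)>f_l(x)$ for all $l\neq k$. The expected error is $\E(f):=1-p(f)$. For $\frac12\leq c<1$, the $c$-accuracy $p_c(f)$ is the measure of the set of $x$ for which some $k\in tag(x)$ satisfies $f_k(x)>c$.
\end{defi}

Both sets are open in $D$. A component larger than $\frac12$ exceeds all the others, so $p(f)\geq p_c(f)$.

\begin{defi}[Smoothness]
For $\epsilon>0$, the inverse of the modulus of continuity of $f$ is
\begin{equation} \label{eq:smooth}
\delta_f(\epsilon):=\inf\{\|x-y\|:\|f(x)-f(y)\|_\infty\geq\epsilon\}.
\end{equation}
\end{defi}

As with $\delta_0$, this is the supremum of those $\delta$ for which $\|x-y\|<\delta$ implies $\|f(x)-f(y)\|_\infty<\epsilon$.

\section{Lower bounds for the expected accuracy} \label{accu}

We now state the main theorem of \citet{jin2020}. The classification problem $(\mu,tag)$ is fixed throughout.

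\begin{thm}[Lower bound of accuracy] \label{thm:bounds}
Let $\T$ be a single label training set and $f$ a normalized continuous positive mapping.
\begin{enumerate}[(i)]
\item If $\frac12\leq c<1$ and $L_f^{max}<-\ln c$, then
$$\delta:=\min\bigl(\delta_0,\delta_f(e^{-L_f^{max}}-c)\bigr)$$
is positive, and
$$p(f)\geq p_c(f)\geq1-\frac{\sqrt d}{\delta}(1-\rho_{\T}).$$
\end{enumerate}
Suppose further that every single label training set $\T$ is assigned a trained mapping $f$ with $L_f^{max}<\ln2$, and that for one constant $\kappa>0$ all these pairs satisfy
\begin{equation} \label{eq:assump}
\kappa\delta_0\leq\kappa\delta_{\T}\leq\delta_f\bigl(e^{-L_f^{max}}-\tfrac12\bigr)\leq\delta_{\T}/2.
\end{equation}
Then the following hold for these pairs.
\begin{enumerate}[(i)]
\setcounter{enumi}{1}
\item We have
$$\E(f)\leq\frac{\sqrt d\,(1-\rho_{\T})}{\min(\delta_0,\kappa\delta_{\T})}.$$
Whenever $CC(\T)$ is defined, the right side equals $\alpha(\T)\,CC(\T)$, where $\alpha(\T):=\sqrt d\,CD(\T)/\min(\delta_0,\kappa\delta_{\T})$.
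\item $\lim\limits_{\rho_{\T}\to1}p(f)=1$.
\end{enumerate}
\end{thm}
\begin{proof}
See \ref{proof:bounds}.
\end{proof}

\begin{rem}
Part (i) includes Theorem~3.2 of \citet{jin2020}. If $\mu$-almost every point has a single label, then independent draws from $\mu$ almost surely form a single label training set. In that case, Theorem~\ref{thm:sample} and part (iii) show that the error is small with high probability once $n$ is large.
\end{rem}

\section{An exact example} \label{exam}

The bound can be tested on a problem in which every quantity is explicit. Take $d=1$, $K=2$, $D_1=[0,\frac45)$ and $D_2=(\frac25,1]$, so that $\delta_0=\frac25$. For $0<t<1$, let $\mu$ put mass $t$ at $\frac13$ and mass $\frac{1-t}{2}$ at each of $0$ and $1$.

\begin{pro}[Sharpness] \label{pro:sharp}
For this problem, the hypotheses of Theorem~\ref{thm:bounds} are satisfied with $\kappa=\frac13$ by ReLU networks with three hidden neurons and softmax output. For $\T=\{0,1\}$, the corresponding network has $\E(f)=t$ and gives equality in (ii), and in (i) with $c=\frac12$.
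\end{pro}
\begin{proof}
See \ref{proof:sharp}.
\end{proof}

\section{Discussion} \label{disc}

The original proof of the main theorem rests on three earlier statements in \citet{jin2020}. Their Proposition~2.3 proves $\delta_0>0$ by extracting subsequences. Their Proposition~2.7 bounds $h_{\T}^{\mu}(r)$ in terms of $\rho_{\T}$, by splitting the integral at $r$ and using monotonicity. Their Theorem~3.2 shows that $p_c(f)\geq h_{\T}^{\mu}(\delta)$ and then applies Proposition~2.7.

That proof is already elementary, and we keep its geometric observation, in contrapositive form, and its deduction of (ii) and (iii) from (i). What disappears is the analysis of $h_{\T}^{\mu}$. The two successive estimates become one inclusion of events, Eq.~(\ref{eq:main}), and the factor $\delta/\sqrt d$ is explained as the probability that $R\leq\delta$. In addition, writing $\delta_0$ and $\delta_f$ as infima lets one sentence prove that both are positive.

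Another route, closer to \citet{nadgir2026}, would first identify $\sqrt d\,(1-\rho_{\T})$ with the mean distance to $\T$ by the tail integral formula, and then apply Markov's inequality. All three routes produce the same inequality. The random ball avoids converting the integral in Definition~\ref{def:covers} into a mean and then converting that mean back into a probability.

The saving is larger for Theorem~\ref{thm:sample}. The original proof uses the VC dimension of Euclidean balls and the $\epsilon$-net theorem to make the sample meet \textit{every} ball of mass at least $\epsilon$. By Eq.~(\ref{eq:ball}), it is enough to consider one random ball. The function constructed in the original proof is the probability that $X$ lies in some ball of radius at most $R/2$ and mass at least $\epsilon$. Such a ball is contained in $\Ball$, so our $\varrho(\epsilon)$ is at least that function minus $\epsilon$. Although $d$ no longer appears in the sample size, it still affects how fast $\varrho(\epsilon)$ approaches $1$.

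As in the original theorem, Eq.~(\ref{eq:assump}) is a hypothesis. We make no claim that a particular training algorithm satisfies it.

\section{Conclusion} \label{conc}

The total cover is the probability that a random ball meets the training set. With this reading, the accuracy bound of \citet{jin2020} follows from the independence of the center and the radius, and their sampling theorem follows from the independence of the ball and the sample. The accuracy bound is attained by a small ReLU network.

\appendix

\section{Proof of Theorem \ref{thm:sample}} \label{proof:sample}

The argument is of a kind standard for nearest neighbor rules~\citep{cover1967,chaudhuri2014}.

\begin{proof}
Monotonicity of $\varrho$ is clear. Almost surely $X$ lies in the support of $\mu$ and $R>0$, so $\mu(\Ball)>0$. Hence $\varrho(\epsilon)\to1$ as $\epsilon\to0$.

Take $(X,R)$ independent of the sample, and put
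$$Z:=\PP\bigl(\mu(\Ball)\geq\epsilon,\ \Ball\cap\T=\varnothing\mid\T\bigr).$$
By Eq.~(\ref{eq:ball}), $\rho_{\T}\geq\PP(\mu(\Ball)\geq\epsilon)-Z$. A fixed ball of mass at least $\epsilon$ misses the sample with probability at most $(1-\epsilon)^n\leq e^{-n\epsilon}\leq\epsilon\eta$. Conditioning on $(X,R)$ therefore gives $\mathbb{E}Z\leq\epsilon\eta$. By Markov's inequality, $Z\leq\epsilon$ with probability at least $1-\eta$.
\end{proof}

\section{Proof of Theorem \ref{thm:bounds}} \label{proof:bounds}

\begin{proof}
Since the $D_k$ are open and $f$ is continuous, the pairs $(x,y)$ in Eqs.~(\ref{eq:gap}) and (\ref{eq:smooth}) form compact subsets of $D\times D$ that miss the diagonal, so both infima are positive.

(i) Let
$$M:=\{x\in D: f_k(x)\leq c\text{ for all }k\in tag(x)\},$$
so that $\mu(M)=1-p_c(f)$. We may assume $M\neq\varnothing$. For $x\in M$ and $x_i\in\T$, either $k_i\notin tag(x)$, so that the two points share no label, or
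$$f_{k_i}(x_i)-f_{k_i}(x)\geq e^{-L_f^{max}}-c.$$
In both cases $\delta\leq\|x-x_i\|\leq\sqrt d$, by Eqs.~(\ref{eq:gap}) and (\ref{eq:smooth}). Thus $\Ball$ misses $\T$ whenever $X\in M$ and $R\leq\delta$. By independence and Eq.~(\ref{eq:ball}),
\begin{equation} \label{eq:main}
\bigl(1-p_c(f)\bigr)\frac{\delta}{\sqrt d}=\PP(X\in M,\ R\leq\delta)\leq1-\rho_{\T}.
\end{equation}

(ii) Take $c=\frac12$ in (i), for which Eq.~(\ref{eq:assump}) gives $\delta\geq\min(\delta_0,\kappa\delta_{\T})$. In the product $\alpha(\T)\,CC(\T)$, the factor $CD(\T)$ cancels.

(iii) The denominator in (ii) is at least $\min(1,\kappa)\,\delta_0$, which is positive and does not depend on $\T$.
\end{proof}

\section{Proof of Proposition \ref{pro:sharp}} \label{proof:sharp}

\begin{proof}
If only one label occurs in $\T$, take the constant network that gives this label the value $\frac34$. Then $\delta_{\T}=\delta_f(\frac14)=\infty$, and Eq.~(\ref{eq:assump}) holds.

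Otherwise, let $u$ be the largest training point with label $1$ and $v$ the smallest with label $2$. Then $\delta_{\T}=v-u$. Put $z=u+\delta_{\T}/3$. Let $g$ equal $\ln3$ on $[0,u]$, $0$ at $z$, and $-\ln3$ on $[v,1]$, and let it be affine on $[u,z]$ and on $[z,v]$. This function has three breakpoints, so $f=softmax(g,0)$ is a network of the required form. It has $e^{-L_f^{max}}=\frac34$.

We have $f_1'=f_1(1-f_1)g'$ away from the breakpoints, and $\frac3{16}\leq f_1(1-f_1)\leq\frac14$. Hence, almost everywhere,
$$|f_1'|\geq\frac{9\ln3}{16\,\delta_{\T}}\ \text{ on }J:=[u,z],\qquad
|f_1'|\leq\frac{6\ln3}{16\,\delta_{\T}}\ \text{ off }J.$$
If an interval $I\subseteq D$ is shorter than $J$, then $I\setminus J$ has smaller length than $J\setminus I$, so
$$\int_I|f_1'|<\int_J|f_1'|=f_1(u)-f_1(z)=\tfrac14.$$
Since $f_2=1-f_1$, this shows that $\delta_f(\frac14)=\delta_{\T}/3$. Thus Eq.~(\ref{eq:assump}) holds with $\kappa=\frac13$.

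For $\T=\{0,1\}$ we have $z=\frac13$ and $f(\frac13)=(\frac12,\frac12)$. A tie counts as an error, so $p(f)=p_{1/2}(f)=1-t$. Up to a null event, the random ball misses $\T$ exactly when $X=\frac13$ and $R\leq\frac13$, so $1-\rho_{\T}=t/3$. Finally, $\delta=\min(\delta_0,\kappa\delta_{\T})=\frac13$, and both bounds are equalities.
\end{proof}

\end{document}
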